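# Leave-One-Out has Dimension-Free Exponential Tails in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the leave-one-out estimate tracks the error of a classifier. Dimension-free bounds on its second moment date from the 1970s. Exponential bounds, in contrast, have relied either on a Lipschitz surrogate of the 0–1 loss or on constants that grow with the dimension. We remove these restrictions for two classical families of rules. First, suppose that one training example moves each confidence margin by at most $\gamma$, and that a fraction at most $\chi v$ of the margins lie within $v$ of zero. We prove that the deviation is $O(\sqrt{\log(1/\delta)/n}+\gamma\chi\log(1/\delta))$ with probability $1-\delta$. This rate is optimal, and its second term is the square of the one given by earlier stability bounds. Second, for every rule based on $k$ nearest neighbors, in any metric space, we prove the tail bound $3\exp(-n\epsilon^2/(700k))$, and we sharpen its dependence on $k$ for the majority vote.

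## 1 Introduction

A classifier is usually judged by its probability of error, which must be estimated from data. The leave-one-out estimate does so without setting examples aside: each example is classified by the model trained on all the others. The $n$ outcomes are dependent, however, and it is not clear when they concentrate like the outcomes of a fresh test set.

The classical analysis rests on stability. For rules that only consult $k$ nearest neighbors, Rogers and Wagner (1978) bounded the mean squared deviation by $O(k/n)$ in every dimension. Devroye and Wagner (1979) improved this to $O(\sqrt k/n)$ for the majority vote. They also proved an exponential inequality, but it involves a constant that is exponential in the dimension (see Devroye et al., 1996, Chapter 24).

Uniform stability (Bousquet and Elisseeff, 2002) gives exponential bounds with no such constant, and it covers regularized methods such as support vector machines. It does not apply directly to the classification error, which jumps from 0 to 1 whenever a prediction changes. The loss must first be smoothed, and this slows down the rate. Both lines of work thus leave the same problem open: *does the leave-one-out estimate of the classification error itself have dimension-free exponential tails, and at what rate?*

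**Contributions.** We answer this question for both families. Our starting point is an idea that Mangold et al. (2023) used to compare the fairness of private and non-private models. Two nearby models disagree only on examples whose normalized margin is smaller than the distance between the models. The mass of these examples is at most linear in that distance.

We apply this idea at all scales at once. Call a set of training examples *unstable* if resampling it changes the outcome at every one of its members. We show that a deviation is unlikely to be large when unstable sets are rare. An unstable set of size $c$ must lie in a margin band of width proportional to $c$, and the linear growth of the band is exactly what makes these sets summable. In summary:

- We prove a concentration inequality on the hypercube that is controlled by unstable sets and needs no bounded differences.
- For rules with stable margins, we obtain the optimal deviation bound for the 0–1 loss. It can be computed from the training set, and it also controls the conditional coverage of jackknife intervals.
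- We prove that the Rogers–Wagner bound holds with Gaussian tails in any metric space. For the binary majority vote, we obtain the Devroye–Wagner scale with high probability, up to logarithms and an additive term of order $k/n$.

**Related work.** A first line of work concerns uniformly stable losses. Feldman and Vondrák (2019) and Bousquet et al. (2020) showed that a $\beta$-stable loss generalizes at rate $\beta t\log n+\sqrt{t/n}$, where $t=\log(1/\delta)$. For classification, one applies this to a ramp loss of width $v$, as in Bousquet and Elisseeff (2002). Even without the factor $\log n$, this costs $\chi v+\gamma t/v\ge 2\sqrt{\gamma\chi t}$. Our term is $\gamma\chi t$.

A second line of work treats the 0–1 loss directly. General bounds based on hypothesis or error stability have polynomial tails (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). The exponential bounds for nearest neighbors (Devroye and Wagner, 1979; Celisse and Mary-Huard, 2018) depend on the number of points that can share one neighbor. This number is exponential in the dimension and unbounded in general metric spaces. Bax et al. (2019) obtain dimension-free exponential bounds, but for a different estimate, built from holdout sets by inclusion and exclusion.

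The closest work in technique is a preprint of Nguyen-Cung and Nguyen (2026), which we cite from memory. It removes the factor $\log n$ for uniformly stable losses. As we recall it, its proof also passes through the hypercube and counts fixed points. We therefore claim neither that device nor that result. Our results concern losses that are not uniformly stable.

## 2 Preliminaries

Let $D=(Z_1,\dots,Z_n)$ consist of $n\ge2$ i.i.d. examples $Z_i=(X_i,Y_i)$, and let $D^{-i}$ be $D$ without $Z_i$. Learning rules are deterministic, measurable and invariant to the order of the examples. We write $\ell(D,z)\in\{0,1\}$ for the error at $z$ of the classifier trained on $D$. With $Z$ a fresh example, define

$$R(D)=\mathbb E_Z\,\ell(D,Z),\qquad \widehat R^{\rm tr}=\frac1n\sum_{i=1}^n\ell(D,Z_i),\qquad \widehat R^{\rm loo}=\frac1n\sum_{i=1}^n\ell(D^{-i},Z_i).$$

We abbreviate $R=R(D)$. The letter $C$ denotes a universal constant, which may change between statements.

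### 2.1 Stable Margins

**Assumption 2.1 (Stability of the margin).** We have $\ell(D,z)=\mathbf 1\{f(D,z)\le0\}$ for a real function $f$. For some $\gamma>0$ and all $z$,

$$|f(D,z)-f(D',z)|\le\gamma$$

whenever $D$ has size $n$ and $D'$ is obtained by replacing or deleting one example.

The main example is the multi-class setting of Mangold et al. (2023). A model $h$ in a Hilbert space has confidence margin $\rho(h,x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$, assumed $L_{x,y}$-Lipschitz in $h$ with $L_{x,y}>0$. Ties count as errors. For a loss $\varphi$ that is convex and $\Lambda$-Lipschitz in $h$, let

$$h_D=\arg\min_h\ \frac1{|D|}\sum_{z\in D}\varphi(h,z)+\frac\mu2\|h\|^2. \tag{1}$$

Replacing or deleting an example changes the objective by a $(2\Lambda/n)$-Lipschitz function. Strong convexity then gives $\mu\|h_D-h_{D'}\|^2\le(2\Lambda/n)\|h_D-h_{D'}\|$. Hence Assumption 2.1 holds with $f=\rho(h_D,x,y)/L_{x,y}$ and $\gamma=2\Lambda/(\mu n)$.

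The *$v$-band* of $D$ is the set $\{z:|f(D,z)|\le v\}$. We use the observation of Mangold et al. (2023, proof of Theorem 3.1) in the following form. If $D'$ differs from $D$ in $c$ examples, then

$$\ell(D',z)\ne\ell(D,z)\quad\Longrightarrow\quad z\text{ lies in the }c\gamma\text{-band of }D. \tag{2}$$

Let $B(v)$ be the probability mass of the $v$-band, and $\widehat B(v)$ the fraction of $D$ that it contains. Set

$$\chi=\sup_{v\ge\gamma}\frac{B(v)}v,\qquad \widehat\chi=\sup_{v\ge\gamma}\frac{\widehat B(v)}v .$$

Both quantities depend on the learned model, and both are at most $1/\gamma$. For (1), Markov's inequality shows that $\chi$ is at most $\mathbb E_Z(L_{X,Y}/|\rho(h_D,X,Y)|)$, the pointwise Lipschitz constant of Mangold et al.

### 2.2 Local Rules

Let $d$ be any measurable symmetric dissimilarity on the feature space. To break ties, each example carries an independent mark $U$, uniform on $[0,1]$. An example $z$ ranks other examples $z'$ by the lexicographic order of

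$$\Delta(z,z')=\big(d(x,x'),\,U+U'\big).$$

The function $\Delta$ is symmetric, and almost surely no ranking has ties. For $1\le k<n$, a rule is *$k$-local* if $\ell(D,z)$ is a fixed function of $z$ and of the $k$ examples of $D$ that $z$ ranks first.

## 3 Unstable Sets and Concentration

We begin with a general result on the hypercube. For $\sigma\in\{\pm1\}^N$ and $S\subseteq[N]$, let $\sigma^S$ be $\sigma$ with the signs in $S$ flipped. Consider arbitrary functions $u_1,\dots,u_N:\{\pm1\}^N\to\{-1,0,1\}$.

A nonempty set $S$ is *unstable at $\sigma$* if $u_i(\sigma^S)\ne u_i(\sigma)$ for **every** $i\in S$. A *witness family* $\mathcal W(\sigma)$ is a family of nonempty sets such that each set unstable at $\sigma$ contains one of them.

**Theorem 3.1 (Concentration from unstable sets).** *Let $0<\theta\le1/4$. Choose a witness family at each $\sigma$, and let $W(\sigma)=\sum_{S\in\mathcal W(\sigma)}(2\theta)^{|S|}$. For uniform $\sigma$ and either choice of sign,*

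$$\mathbb E\exp\Big(\pm\theta\sum_i\sigma_iu_i(\sigma)-\theta^2\sum_iu_i(\sigma)^2-2W(\sigma)\Big)\le1 .$$

*Proof.* Negating every $u_i$ preserves the unstable sets, so we treat the sign $+$. Draw $\tau$ uniformly from $\{\pm1\}^N$. Independently, put each index in a set $J$ with probability $\theta$. Call $\sigma$ a *solution* if, for all $i$,

$$\sigma_i=\begin{cases}u_i(\sigma)&\text{if }i\in J\text{ and }u_i(\sigma)\ne0,\\ \tau_i&\text{otherwise.}\end{cases}$$

Fix $\sigma$ and write $x_i=\sigma_iu_i(\sigma)$. The $i$-th equation involves only $\tau_i$ and the event $\{i\in J\}$. It holds together with $i\notin J$ with probability $(1-\theta)/2$, and together with $i\in J$ with probability $\theta(1+x_i)/2$. Therefore

$$\mathbb P(\sigma\text{ is a solution})=2^{-N}\prod_i(1+\theta x_i).$$

Given that $\sigma$ is a solution, the events $\{i\in J\}$ remain independent, with probabilities $\theta(1+x_i)/(1+\theta x_i)\le2\theta$.

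Suppose that $\sigma^S$ is a second solution. For each $i\in S$, the right-hand side of the $i$-th equation differs between $\sigma$ and $\sigma^S$. This forces $i\in J$ and $u_i(\sigma^S)\ne u_i(\sigma)$. Thus $S$ is unstable, and $J$ contains a member of $\mathcal W(\sigma)$.

Harris's (1960) inequality states that, for independent bits, the probability of an intersection of decreasing events is at least the product of their probabilities. Applied to the events $\{S\not\subseteq J\}$, it gives

$$\mathbb P(\sigma\text{ is the only solution}\mid\sigma\text{ is a solution})\ge\prod_{S\in\mathcal W(\sigma)}\big(1-(2\theta)^{|S|}\big)\ge e^{-2W(\sigma)}.$$

The events "$\sigma$ is the only solution" are disjoint. Summing over $\sigma$ yields $\mathbb E\big[e^{-2W}\prod_i(1+\theta x_i)\big]\le1$. We conclude with $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. ∎

A single coordinate may influence all the others at no cost in this bound. We only pay for sets whose members all change together.

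## 4 Bounding the Error of Stable Classifiers

### 4.1 The Margin Bound

Combining Theorem 3.1 with (2) gives our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold. Fix $\chi_0>0$, $\eta\in(0,1/4]$ and an integer $t\ge1$. With probability at least $1-6e^{-t}$, if $\min(\chi,\widehat\chi)\le\chi_0$, then both $\widehat R=\widehat R^{\rm loo}$ and $\widehat R=\widehat R^{\rm tr}$ satisfy*

$$|\widehat R-R|\le\eta\,(\widehat R^{\rm tr}+R)+\frac{54\,t}{\eta n}+603\,\gamma\chi_0t. \tag{3}$$

*In particular, for a suitable $\eta$,*

$$|\widehat R-R|\le21\sqrt{t/n}+603\,\gamma\chi_0t. \tag{4}$$

*Proof.* (Sketch) Pair each example with an independent copy, and let $\sigma$ select the training set. By (2), an unstable set of size $c$ lies among the roughly $n\chi_0\gamma c$ pairs that meet the $c\gamma$-band. The total weight of such sets is about $\binom{n\chi_0\gamma c}{c}(2\theta)^c\le(2e\theta n\chi_0\gamma)^c$. This is summable for $\theta$ up to order $1/(n\gamma\chi_0)$. Appendix A gives the full argument. ∎

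The theorem makes no assumption on the distribution. Only the margins of the model actually learned matter, and it is enough to inspect them on the training set. Inequality (3) also gives fast rates when the error is small.

### 4.2 Regularized Models and Prediction Intervals

The value $\chi_0$ need not be known in advance.

**Corollary 4.2.** *For the regularized model (1), let $\delta\in(0,1)$ and $t=\log(\log(8n)/\delta)$. With probability at least $1-\delta$, both estimates satisfy*

$$|\widehat R-R|\le C\Big(\sqrt{\frac tn}+\frac{\Lambda\min(\chi,\widehat\chi)\,t}{\mu n}\Big).$$

*Proof.* Apply (4) with $\gamma\chi_0=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$, and take a union bound. One of these values lies between $\gamma\min(\chi,\widehat\chi)$ and $2\gamma\min(\chi,\widehat\chi)+1/n$. The resulting term $t/n$ is at most $\sqrt{t/n}$ unless the claim is trivial. ∎

Consider the usual choice $\mu\asymp n^{-1/2}$, with $\Lambda$ and $\chi$ bounded. The ramp argument gives a deviation of order $n^{-1/4}$. Theorem 4.1 gives $n^{-1/2}$, the rate of an independent test set, even in infinite dimension.

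Coverage of a prediction interval is also a 0–1 loss. For a regression rule $g_D$ and $\alpha\in(0,1)$, the jackknife interval is $g_D(x)\pm\widehat q$. Here $\widehat q$ is the $\lceil(1-\alpha)n\rceil$-th smallest of the residuals $|Y_i-g_{D^{-i}}(X_i)|$.

**Corollary 4.3.** *Suppose that replacing or deleting an example changes $g_D$ by at most $\gamma$ in supremum norm, and that $Y$ given $X$ has density at most $\kappa$. For every integer $t\ge1$, with probability at least $1-12e^{-t}$,*

$$\Big|\mathbb P\big(|Y-g_D(X)|\le\widehat q\ \big|\ D\big)-(1-\alpha)\Big|\le C\big(\sqrt{t/n}+\kappa\gamma t\big).$$

The proof is in Appendix B. Earlier guarantees for jackknife-type intervals either use weaker stability and have polynomial tails (Steinberger and Leeb, 2023; Liang and Barber, 2025), or depend on the dimension (Pournaderi and Xiang, 2024).

## 5 Bounding the Error of Nearest Neighbor Rules

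For local rules, no condition on the margins is needed.

**Theorem 5.1 (Gaussian tails for local rules).** *For every $k$-local rule, every distribution and every $\epsilon>0$,*

$$\mathbb P\big(|\widehat R^{\rm loo}-R|>\epsilon\big)\le3\exp\Big(-\frac{n\epsilon^2}{700\,k}\Big).$$

*Proof.* (Sketch) We bound directly the product that appears in the proof of Theorem 3.1. A term of degree $m$ in its expansion cancels unless each of its $m$ indices can affect one of the predictions involved. A counting argument shows that this has probability at most $(55km/n)^{m/2}$. See Appendix C. ∎

For the majority vote, a neighbor matters only when the vote is nearly tied. This margin effect, inserted into Theorem 3.1, improves the dependence on $k$.

**Theorem 5.2 (Majority vote).** *Consider the $k$-nearest neighbor majority vote with labels in $\{0,1\}$, where tied votes go to $0$. Let $\delta\in(0,1)$ and $\lambda=\log(2n/\delta)$. For every distribution, with probability at least $1-\delta$,*

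$$|\widehat R^{\rm loo}-R|\le C\Big(\sqrt{\frac{\lambda\sqrt{k+\lambda}}n}+\frac{\lambda(k+\lambda)}n\Big).$$

The proof is in Appendix D. A union bound makes the result simultaneous in $k$. Choosing $k\le k_0$ by leave-one-out therefore gives an error within $\widetilde O(k_0^{1/4}/\sqrt n+k_0/n)$ of the best such choice, in any metric space.

## 6 Tightness of the Bounds

The term $\sqrt{t/n}$ in (4) is already needed for a fixed classifier. The other term is needed whenever it dominates.

**Proposition 6.1.** *Let $t\ge1$, $\gamma t\le1$ and $n\gamma^2t\ge144^2$. There are a distribution and a rule satisfying Assumption 2.1, with $\chi\le2$ for every training set, such that*

$$\mathbb P\big(\widehat R^{\rm loo}=\widehat R^{\rm tr}\ge R+\gamma t/144\big)\ge e^{-t}/8 .$$

The variance scales of Section 5 cannot be improved either.

**Proposition 6.2.** *For $2\le k<n$, some $k$-local rule and distribution have $\mathbb E(\widehat R^{\rm loo}-R)^2\ge k/(160n)$. For odd $k$ and $n\ge2k+2$, the majority vote has $\mathbb E(\widehat R^{\rm loo}-R)^2\ge\sqrt k/(Cn)$ for some distribution.*

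Both propositions are proved in Appendix E.

## 7 Conclusion

We showed that leave-one-out estimates of the classification error have dimension-free exponential tails for stable and for local rules. For stable rules, the linear growth of the margin band determines the optimal rate. For local rules, the variance bound of Rogers and Wagner extends to a Gaussian tail bound.

Some refinements remain open. Theorem 5.2 is restricted to binary labels and loses logarithmic factors. Proposition 6.1 establishes optimality over all stable rules, and a particular method such as (1) might do better. We have not optimized the constants.

## A Proof of Theorem 4.1

We first compare empirical and true band masses. The moment argument is in the spirit of Dwork and Feldman (2018).

**Lemma A.1.** *For every integer $c\ge1$ and every $a>0$, each of the following events has probability at most $e^{-c}$:*

$$\big\{B(3c\gamma)\le a,\ \widehat B(c\gamma)>e(a+c/n)\big\},\qquad \big\{\widehat B(3c\gamma)\le a,\ B(c\gamma)>e(a+c/n)\big\}.$$

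*Proof.* Both events are empty if $c\ge n$, so let $c<n$. Draw $c$ extra examples.

Let $E_1$ be the event that $B(3c\gamma)\le a$ and that $Z_1,\dots,Z_c$ lie in the $c\gamma$-band of $D$. Let $D'$ be $D$ with these examples replaced by the extra ones. On $E_1$, the $2c\gamma$-band of $D'$ has mass at most $a$ and contains $Z_1,\dots,Z_c$. These examples are independent of $D'$, so $\mathbb P(E_1)\le a^c$. By symmetry,

$$\mathbb P(E_1)=\mathbb E\bigg[\mathbf 1\{B(3c\gamma)\le a\}\binom{n\widehat B(c\gamma)}{c}\Big/\binom nc\bigg].$$

On the first event of the lemma, the ratio is at least $(\widehat B(c\gamma)-c/n)^c\ge(ea)^c$. This proves the first claim.

Let $E_2$ be the event that $\widehat B(3c\gamma)\le a$ and that the extra examples lie in the $c\gamma$-band of $D$. Then

$$\mathbb P(E_2)=\mathbb E\big[\mathbf 1\{\widehat B(3c\gamma)\le a\}\,B(c\gamma)^c\big].$$

By exchangeability, we may fix the $n+c$ examples and choose uniformly which $c$ are extra. Suppose that $E_2$ holds for some choice, with training set $D_0$. The $2c\gamma$-band of $D_0$ contains at most $na+c$ of the examples. Any other training set differs from $D_0$ by at most $c$ replacements. Hence every choice satisfying $E_2$ has all its extra examples in this band. It follows that $\mathbb P(E_2)\le(a+c/n)^c$, which proves the second claim. ∎

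**Controlling the bands.** Let $b=9\gamma\chi_0+3/n$. Let $G$ be the event that

$$\max\big(B(c\gamma),\widehat B(c\gamma)\big)\le bc\quad\text{for all integers }c\ge t.$$

Lemma A.1 with $a=3c\gamma\chi_0$ gives

$$\mathbb P\big(\min(\chi,\widehat\chi)\le\chi_0\text{ and }G\text{ fails}\big)\le2\sum_{c\ge t}e^{-c}\le4e^{-t}. \tag{5}$$

**Passing to the hypercube.** Draw $2n$ independent examples $Z_i^+,Z_i^-$ and a uniform $\sigma\in\{\pm1\}^n$. Put $Z_i=Z_i^{\sigma_i}$ and $Z_i'=Z_i^{-\sigma_i}$. Then $D=D_\sigma=(Z_i)_i$ and $(Z_i')_i$ are independent i.i.d. samples. Define

$$u_i(\sigma)=\ell(D_\sigma,Z_i^+)-\ell(D_\sigma,Z_i^-).$$

We have $\sigma_iu_i=\ell(D,Z_i)-\ell(D,Z_i')$ and $u_i^2\le\ell(D,Z_i)+\ell(D,Z_i')$.

Let $I_c$ be the set of indices $i$ such that $Z_i$ or $Z_i'$ lies in the $c\gamma$-band of $D$. By (2), an unstable set of size $c$ is contained in $I_c$. The singletons of $I_t$, together with the $c$-subsets of $I_c$ for all $c>t$, therefore form a witness family. Its weight is

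$$W=2\theta|I_t|+\sum_{c>t}\binom{|I_c|}c(2\theta)^c .$$

**Bounding the weight.** Take $\theta=\min(\eta,1/(22nb))$. Given $D$, the events $\{i\in I_c\}$ are independent over $i$. On $G$, their probabilities sum to at most $2nbc$ for $c\ge t$. Hence

$$\mathbb E\Big[\binom{|I_c|}c\ \Big|\ D\Big]\le\frac{(2nbc)^c}{c!}\le(2enb)^c .$$

Since $4e\theta nb\le1/2$, on $G$ we obtain

$$\mathbb E[W\mid D]\le4\theta nbt+\sum_{c\ge2}2^{-c}\le t .$$

**Conclusion.** Apply Theorem 3.1 for fixed pairs and average over the pairs. Jensen's inequality, conditionally on $D$, gives

$$\mathbb E\Big[\mathbf 1_G\exp\big(\pm\theta n(\widehat R^{\rm tr}-R)-\theta^2n(\widehat R^{\rm tr}+R)-2t\big)\Big]\le1 .$$

By Markov's inequality, outside an event of probability $2e^{-t}$, the event $G$ implies

$$|\widehat R^{\rm tr}-R|\le\theta(\widehat R^{\rm tr}+R)+\frac{3t}{\theta n}\le\eta(\widehat R^{\rm tr}+R)+\frac{3t}{\eta n}+66bt .$$

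Stability under deletion gives $|\widehat R^{\rm loo}-\widehat R^{\rm tr}|\le\widehat B(\gamma)\le bt$ on $G$. Moreover, $67bt\le603\gamma\chi_0t+51t/(\eta n)$. Together with (5), this proves (3).

For (4), take $\eta=5\sqrt{t/n}$ when this is at most $1/4$. Otherwise the right-hand side of (4) exceeds $1$. ∎

## B Proof of Corollary 4.3

Given $D$, the distribution function $F_D$ of $|Y-g_D(X)|$ is $2\kappa$-Lipschitz. For $p\in(0,1)$, its smallest $p$-quantile $Q_D(p)$ moves by at most $\gamma$ when an example is replaced or deleted. Thus

$$f(D,z)=|y-g_D(x)|-Q_D(p)$$

satisfies Assumption 2.1 with parameter $2\gamma$. For this function, $R=p$ and $\chi\le4\kappa$.

Let $\epsilon$ be twice the corresponding bound (4), and apply Theorem 4.1 at $p_\pm=1-\alpha\pm\epsilon$. With probability at least $1-12e^{-t}$, more than $(1-\alpha)n$ training residuals are at most $Q_D(p_+)$, and fewer than $(1-\alpha)n$ are at most $Q_D(p_-)$. Each leave-one-out residual is within $\gamma$ of the corresponding training residual. Therefore

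$$Q_D(p_-)-\gamma\le\widehat q\le Q_D(p_+)+\gamma,$$

and $|F_D(\widehat q)-(1-\alpha)|\le\epsilon+2\kappa\gamma$. If $p_+\ge1$ or $p_-\le0$, the corresponding side of this last inequality is trivial. ∎

## C Proof of Theorem 5.1

Let $\xi_i=\ell(D^{-i},Z_i)-R(D^{-i})$. We claim that, for $1\le m\le n$,

$$|\mathbb E\,\xi_1\cdots\xi_m|\le(55km/n)^{m/2}. \tag{6}$$

Since $|\xi_i|\le1$, we may assume $55km\le n$.

**Cancellation.** Draw fresh examples $Z_1',\dots,Z_m'$, and set $x_i=\ell(D^{-i},Z_i)-\ell(D^{-i},Z_i')$. Then $\mathbb E\,\xi_1\cdots\xi_m=\mathbb E\,x_1\cdots x_m$.

Call the $2m$ examples $Z_i,Z_i'$ with $i\le m$ *active*, and the other $n-m\ge k$ examples *inactive*. Draw an arc $z\to z'$ between distinct active examples if $z$ ranks $z'$ before its $k$-th inactive example.

Suppose that neither $Z_j$ nor $Z_j'$ has an incoming arc. Swapping them negates $x_j$ and, by locality, leaves every other $x_i$ unchanged. It also preserves the set of indices $j$ with this property. Swapping at the least such index is thus a measure-preserving involution that negates the product. Consequently, $|\mathbb E\,x_1\cdots x_m|$ is at most the probability that at least $m$ active examples have an incoming arc. Call such an active set *bad*.

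**Counting bad sets.** Condition on the unordered set of all $n+m$ examples. The active set is then a uniform subset of size $2m$.

In a bad set, choose one vertex from each strongly connected component that receives no arc from outside. Every active vertex is reachable from these roots. At most $m$ of the chosen components are singletons, so there are at most $3m/2$ roots. Add further active vertices until there are exactly $2m-s$ roots, where $s=\lceil m/2\rceil$.

Now explore from the roots, processing each known active vertex once, in a deterministic order. To process $z$, scan its ranking and skip the examples already known to be active. Write $1$ for a new active example and $0$ for an inactive one, and stop at the $k$-th zero.

The complete word has $2mk$ zeros and $s$ ones. The roots and the word determine the active set, because the exploration can be replayed from them. The probability of a bad set is therefore at most

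$$\frac{\binom{n+m}{2m-s}}{\binom{n+m}{2m}}\binom{2mk+s}{s}\le\Big(\frac{2m}{n-m}\Big)^s(5ek)^s\le\Big(\frac{55km}n\Big)^s .$$

This proves (6).

**From products to tails.** Let $|\theta|\le1/2$ and $y=55e\,\theta^2kn$. Exchangeability, (6) and $m^m\le e^mm!$ give

$$\mathbb E\prod_{i=1}^n(1+\theta\xi_i)\le\sum_{m\ge0}\frac{y^{m/2}}{\sqrt{m!}}\le\Big(\sum_{m\ge0}2^{-m}\Big)^{1/2}\Big(\sum_{m\ge0}\frac{(2y)^m}{m!}\Big)^{1/2}=\sqrt2\,e^y .$$

Since $1+\theta\xi_i\ge e^{\theta\xi_i-\theta^2}$, we get $\mathbb E\,e^{\theta\sum_i\xi_i}\le\sqrt2\,e^{151kn\theta^2}$. Taking $\theta=\pm\epsilon/(302k)$, for $\epsilon\le1$,

$$\mathbb P\Big(\Big|\frac1n\sum_i\xi_i\Big|>\epsilon\Big)\le3\exp\Big(-\frac{n\epsilon^2}{604k}\Big). \tag{7}$$

For each $z$, at most $k$ indices satisfy $\ell(D^{-i},z)\ne\ell(D,z)$. Hence $|\frac1n\sum_iR(D^{-i})-R|\le k/n$. The theorem is trivial unless $\epsilon\le1$ and $n\epsilon^2\ge700k$. In that case $k/n\le\epsilon/700$, and we apply (7) at $699\epsilon/700$. ∎

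## D Proof of Theorem 5.2

Let $t=\log(12n^{3/2}/\delta)$ and $K=4k+\lceil8t\rceil$. We may assume $K<2n$, since the claim is otherwise trivial. Fix $2n$ examples. Let $\sigma$ be uniform on $\{\pm1\}^{2n}$, and call example $i$ *selected* if $\sigma_i=1$.

**Truncating and ordering.** Let $\mathcal N_i$ index the $K$ nearest neighbors of example $i$ among the other examples. Let $u_i(\sigma)\in\{0,1\}$ be the error at example $i$ of the vote of the first $k$ selected members of $\mathcal N_i$. If there are fewer than $k$, complete the vote with labels $0$. By Hoeffding's inequality, the probability that some vote needs completion is at most $2ne^{-K/8}\le2ne^{-t}$.

Number the examples so that $r_i=\max_{j\in\mathcal N_i}\Delta(z_i,z_j)$ is nondecreasing. Let $F_i=\{j\in\mathcal N_i:j>i\}$. If $j\in F_i$, then $\Delta(z_i,z_j)\le r_i\le r_j$, so $i\in\mathcal N_j$. Thus each index belongs to at most $K$ of the sets $F_i$.

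**A witness family.** Let $S$ be unstable and $i=\min S$. Then $A=S\cap\mathcal N_i$ is a subset of $F_i$, and $u_i(\sigma^A)\ne u_i(\sigma)$. The sets $\{i\}\cup A$ with these two properties form a witness family. For $q=2\theta\le1/(2K)$, its weight is $W=\sum_iw_i$, where

$$w_i=q\sum_{A\subseteq F_i}q^{|A|}\,\mathbf 1\{u_i(\sigma^A)\ne u_i(\sigma)\}\le q\big((1+q)^K-1\big)\le2q^2K .$$

**Few votes are close.** Selecting an additional example with label $1$ cannot lower the number of votes for $1$. Selecting one with label $0$ cannot raise it. Hence $u_i$ is either nondecreasing or nonincreasing in each coordinate. Conditionally on $\sigma_1,\dots,\sigma_i$, Cauchy–Schwarz and Bessel's inequality give the standard influence bound

$$\sum_{j\in F_i}\mathbb P\big(u_i(\sigma^{\{j\}})\ne u_i(\sigma)\big)=\sum_{j\in F_i}\big|\mathbb E[(2u_i-1)\sigma_j]\big|\le\sqrt K .$$

Flipping the coordinates of $A$ one at a time bounds $\mathbb P(u_i(\sigma^A)\ne u_i(\sigma))$ by the sum of these probabilities over $j\in A$. Since $\sum_{A\ni j}q^{|A|}\le q(1+q)^K\le2q$, we obtain

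$$\mathbb E[w_i\mid\sigma_1,\dots,\sigma_i]\le2q^2\sqrt K .$$

As $Kw_i\le1/2$, it follows that $\mathbb E[e^{Kw_i}\mid\sigma_1,\dots,\sigma_i]\le a$, where $a=\exp(4q^2K^{3/2})$.

**Concentration of the weight.** We use a sequential form of the argument of Finner (1992). Let $M_0=1$ and

$$M_j=\prod_{i\le j}\Big(\frac1a\,\mathbb E[e^{Kw_i}\mid\sigma_1,\dots,\sigma_j]\Big)^{1/K}.$$

At step $j$, the new factor is at most $1$. An earlier factor changes only if $j\in F_i$, which holds for at most $K$ indices $i$. Hölder's inequality then shows that $(M_j)$ is a supermartingale. Hence

$$\mathbb E\,e^W\le a^{2n/K}=\exp\big(32n\theta^2\sqrt K\big).$$

**Conclusion.** Apply Markov's inequality to this bound and to both signs in Theorem 3.1. With probability at least $1-3e^{-t}$,

$$\theta\Big|\sum_i\sigma_iu_i\Big|\le2n\theta^2+2W+t\le66n\theta^2\sqrt K+3t .$$

The choice $\theta=\min\big(1/(4K),(t/(n\sqrt K))^{1/2}\big)$ gives

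$$\frac1n\Big|\sum_i\sigma_iu_i\Big|\le69\sqrt{\frac{t\sqrt K}n}+\frac{12Kt}n .$$

Now draw the $2n$ examples i.i.d. and condition on $\sum_i\sigma_i=0$, an event of probability at least $1/(2\sqrt n)$. The selected examples form $D$. The others form an independent test sample, on which the classifier has empirical error $R'$.

If no vote needs completion, then $\sum_i\sigma_iu_i=n(\widehat R^{\rm loo}-R')$. By Hoeffding's inequality, $|R'-R|\le\sqrt{t/n}$ except with probability $2e^{-2t}$. The total failure probability is at most $2\sqrt n(2n+3)e^{-t}+2e^{-2t}\le\delta$. Finally, $t=O(\lambda)$ and $K=O(k+\lambda)$. ∎

## E Proofs of the Lower Bounds

**Proof of Proposition 6.1.** Set

$$r=\lceil1/\gamma\rceil+1,\qquad w=\lfloor tn/(24r)\rfloor,\qquad s=\lceil n/2\rceil+w .$$

The hypotheses give $w\ge\gamma tn/144\ge\max(r,\sqrt n)$ and $w\le n/24$. Let $T\sim{\rm Bin}(n,1/2)$, $p_j=\mathbb P(T=j)$ and $\pi=\mathbb P(T\ge s)$.

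The ratio $p_{j+1}/p_j=(n-j)/(j+1)$ is at most $e^{-2w/n}$ for $s\le j\le n$. Thus $\mathbb P(T\ge s+w)\le\pi/2$. The same ratio is at least $e^{-24w/n}$ for $s\le j<s+2w$. Therefore

$$\mathbb P(T\ge s+r)\ge\sum_{j=s}^{s+w-1}p_{j+r}\ge e^{-24wr/n}\,\frac\pi2\ge\frac{\pi e^{-t}}2 .$$

Let an example consist of a uniform $V\in[0,1]$ and $M=\lceil1/(2\pi)\rceil$ independent fair bits $\omega_1,\dots,\omega_M$, with a constant label. Let $T_a(D)$ count the examples of $D$ with $\omega_a=1$. Define

$$f(D,z)=V-\max_{a\le M}\ \omega_a\min\big\{1,\gamma\,(T_a(D)-s)_+\big\}.$$

Assumption 2.1 holds, and $\chi\le2$ because $V$ is uniform.

Consider the event that one count $T_a$ is at least $s+r$ while all the others are below $s$. Its probability is at least

$$M\cdot\frac{\pi e^{-t}}2\cdot(1-\pi)^{M-1}\ge\frac{e^{-t}}8 .$$

On this event, the loss under $D$ and under every $D^{-i}$ equals $\omega_a$ almost surely. Hence $R=1/2$ and $\widehat R^{\rm loo}=\widehat R^{\rm tr}=T_a/n\ge1/2+w/n$. ∎

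**Proof of Proposition 6.2.** In both constructions, $X$ is uniform on finitely many locations with the discrete metric. Labels are independent fair bits, so $R=1/2$.

For the first claim, use $\lceil4n/k\rceil$ locations. The rule predicts $0$ if all $k$ neighbors share the location of the query. Otherwise it predicts the parity of the labels of those that do. Given the features and marks, the locations contribute independent centered terms to $\widehat R^{\rm loo}-R$. At a location with at most $k$ examples, all leave-one-out errors equal the same fair bit. With $Q\sim{\rm Bin}(n-1,1/\lceil4n/k\rceil)$, we get

$$\mathbb E(\widehat R^{\rm loo}-R)^2\ge\frac1{4n}\,\mathbb E\big[Q\,\mathbf 1\{Q<k\}\big].$$

Here $k/10\le\mathbb EQ\le k/4$ and $\mathbb E[Q\,\mathbf 1\{Q\ge k\}]\le\mathbb EQ^2/k\le\frac34\mathbb EQ$. The first claim follows.

For the second claim, use $\lfloor n/(2k+2)\rfloor$ locations. Call a location *full* if it holds at least $k+1$ examples, which happens with probability at least $1/2$. Given the features and marks, the centered error counts of full locations are independent and have mean zero. They are also orthogonal to the centered error at any example outside the full locations, because they do not depend on its label.

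At a full location, the $k+1$ examples with the smallest marks have evenly split labels with probability at least $1/\sqrt{2k+2}$. All of them are then misclassified when left out, while the centered errors of the other examples there have conditional mean zero. The centered count of this location thus has second moment at least $(k+1)^2/(4\sqrt{2k+2})$. Summing over the locations and dividing by $n^2$ proves the claim. ∎
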